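# Bifurcation Logic with Actions: Decidability Beyond Peano Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend Bifurcation Logic, BL, with modalities for agents whose actions are partial maps between trees that preserve the root, the order, and separation. We prove that entailment from finitely many global assumptions is decidable and is complete, under primitive recursive reductions, for the fast-growing complexity class at the Veblen ordinal $\varphi_\omega(0)$. Consequently, no decision procedure for it is provably total in Peano arithmetic. The upper bound covers the whole language, including the multiplicative implication. The lower bound needs only one agent and no multiplicative implication, but uses actions that discard worlds. We also give an intuitionistic version of BL. It retains the adjunction between the multiplicatives, becomes BL under excluded middle, and is decidable. Its exact complexity is left open.

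## 1 Introduction

We study what happens to Bifurcation Logic when its trees can change. In BL, due to Galmiche, Lang, Méry, and Pym [9], a separating conjunction $\psi*\chi$ says that $\psi$ and $\chi$ hold in incomparable futures. Those authors give a complete tableaux calculus and treat decidability without the multiplicative implication $\mathbin{-\!*}$. They propose adding multi-agent modalities, and single out an intuitionistic version as a challenge. We address both questions with one logic, ABL, in which an action may create and discard worlds but respects order and separation among those it keeps. Our main result, Theorem 20, is that

> entailment from finitely many global assumptions in ABL is $\mathbf F_{\varphi_\omega(0)}$-complete under primitive recursive reductions.

Since $\varepsilon_0=\varphi_1(0)$, this lies far beyond the provably total functions of Peano arithmetic, PA. The decidability of intuitionistic BL follows by a translation.

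These results contrast with those for separation through composition, where both the Boolean logic [2] and the intuitionistic logic [8] are undecidable without any modalities. The closest earlier work on modal logics is that of Gabelaia, Kurucz, Wolter, and Zakharyaschev [7]. They decide certain products with expanding domains by Kruskal's theorem and prove non-primitive-recursive lower bounds. Tree embeddings also underlie decision procedures for the intuitionistic modal logics IK4 and IS4 [10, 14].

Our algorithm follows the backward method for well-structured systems [6], and its analysis adapts the residual method of [15, 17]. The lower bound follows the scheme of computing a large function and then its inverse [18, 22]. That scheme has been carried to $\varepsilon_0$ for priority channel systems [11] and nested counter systems [4, 1], and we take the idea of lossy copying and intersection from [4]. Here trees have unbounded depth and may lose internal nodes. We copy and intersect them in place, and invert the computation by checking all possible reductions of a guessed ordinal.

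Section 2 defines ABL, and Section 3 proves decidability. Section 4 treats intuitionistic BL. Section 5 sets up the ordinal notation, and Sections 6 and 7 prove the matching bounds. Some questions remain:

- the exact complexity of intuitionistic BL;
- whether our lower bound holds when all actions are total;
- the complexity when each agent has just one action at each model.

## 2 Bifurcation Logic With Actions

**Definition 1 (Tree, model).** A *tree* is a partial order with a least element, its root, in which every set ${\downarrow}x=\{y:y\le x\}$ is a chain. Write ${\uparrow}x=\{y:y\ge x\}$. Write $x\parallel y$ if $x,y$ are incomparable, or *separated*, and $R(z,x,y)$ if $z\le x$, $z\le y$, and $x\parallel y$. A *model* is a tree with a valuation of the propositional letters.

These are the models of [9]: the chain condition is equivalent to persistent separation. Trees need not be finite or well-founded.

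**Definition 2 (Action, system).** An *action* from one model to another is a partial map that sends root to root and preserves $\le$ and $\parallel$ on its domain. A *system* is a family of models together with, for each agent $a$, a set of actions between them.

**Definition 3 (Language, entailment).** Formulae are given by
$$\psi::=p\mid\neg\psi\mid\psi\wedge\psi\mid\Box\psi\mid\psi*\psi\mid\psi\mathbin{-\!*}\psi\mid[a]\psi .$$
The Boolean clauses are classical. At a world $x$ of a model $M$ in a system,

- $x\Vdash\Box\psi$ iff $y\Vdash\psi$ for all $y\ge x$;
- $x\Vdash\psi*\chi$ iff $y\Vdash\psi$ and $z\Vdash\chi$ for some $y,z$ with $R(x,y,z)$;
- $x\Vdash\psi\mathbin{-\!*}\chi$ iff $R(z,x,y)$ and $y\Vdash\psi$ imply $z\Vdash\chi$, for all $y,z$;
- $x\Vdash[a]\psi$ iff, for every action $f$ of $a$ from $M$, $f(x)$ is defined and $f(x)\Vdash\psi$.

Put $\Diamond=\neg\Box\neg$ and $\langle a\rangle=\neg[a]\neg$. For finite $\Gamma$, write $\Gamma\vDash\eta$ if $\eta$ holds everywhere in every system in which $\Gamma$ holds everywhere.

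The clause for $[a]$ is the fault-avoiding reading of commands from Separation Logic [12]. Where $[a]\top$ holds, $\langle a\rangle\psi$ says that some action leads to $\psi$.

**Example 4.** The formula $([a]\psi*[a]\chi)\wedge[a]\top\to[a](\psi*\chi)$ is valid. In the access-control setting of [9], the assumptions $\Box\kappa_i\to[a]\Box\kappa_i$ say that $a$ never revokes an authentication. They entail that the joint authorization $\Box\kappa_1*\Box\kappa_2$ survives $a$'s actions at every world that those actions retain.

A *forest* is a finite labelled partial order in which every ${\downarrow}x$ is a chain, taken up to isomorphism. Its number of nodes is $|F|$. Write $F\sqsubseteq G$ if $F$ is obtained from $G$ by deleting nodes and keeping the induced order. A sequence is *bad* if there are no $i<j$ with $F_i\sqsubseteq F_j$. By Kruskal's theorem [13], bad sequences over a finite alphabet are finite.

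## 3 Decidability

Fix $\Gamma$ and $\eta$, of total length $n$, and let $\Sigma$ be their set of subformulae. A *type* is a subset of $\Sigma$ that contains $\Gamma$ and respects $\neg$ and $\wedge$. All formulae in the next two definitions belong to $\Sigma$.

**Definition 5 (Diagram).** A *diagram* is a tree with a labelling $\ell$ by types such that

- if $\Box\psi\in\ell(x)$ and $x\le y$, then $\psi\in\ell(y)$;
- if $R(z,x,y)$, $\psi\in\ell(x)$, and $\chi\in\ell(y)$, then $\psi*\chi\in\ell(z)$;
- if $R(z,x,y)$, $\psi\mathbin{-\!*}\chi\in\ell(x)$, and $\psi\in\ell(y)$, then $\chi\in\ell(z)$.

A *subdiagram* is the restriction to a subset containing the root.

**Definition 6 (Demand, answer).** A *demand* of a diagram $D$ is a fact of one of the forms
$$\Box\psi\notin\ell(x),\qquad \psi*\chi\in\ell(x),\qquad \psi\mathbin{-\!*}\chi\notin\ell(x),\qquad [a]\psi\notin\ell(x).$$
An *answer* to one of the first three is a diagram that has $D$ as a subdiagram, has at most two further points, and contains the witnesses required by Definition 3, with membership in a type in place of truth.

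An answer to the fourth is a diagram with labelling $\ell'$ on a subset of $D$ containing the root, with the induced order, such that

- whenever $[a]\chi\in\ell(y)$, the point $y$ is retained and $\chi\in\ell'(y)$;
- either $x$ is not retained or $\psi\notin\ell'(x)$.

A class of finite diagrams is *closed* if it is closed under isomorphism and subdiagrams and contains an answer to every demand of every member.

An answer is described by a choice from a fixed finite set for each point of $D$, together with the types and mutual positions of the witnesses. The choice at a point is its position relative to the witnesses, equality allowed, or else its new type or its removal. Such a description restricts to every subdiagram containing $x$.

**Lemma 7.** $\Gamma\nvDash\eta$ iff some closed class contains a diagram with a type omitting $\eta$.

*Proof.* Take a system refuting the entailment. Call a finite diagram *realized* if there is a total map $h$ into one of its models that preserves the root, $\le$, and $\parallel$, and for which $\ell(x)$ is the type true at $h(x)$. Some realized diagram has a type omitting $\eta$.

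We check that the realized diagrams form a closed class. Such a diagram is obtained from the image of $h$ by replacing each world by a finite chain, its fibre. To answer one of the first three demands, take witnesses in the model and add a point at the top of the fibre, possibly empty, over each. To answer the fourth, compose $h$ with an action witnessing the failure of $[a]\psi$ and relabel.

Conversely, let $\mathcal D$ be closed. Call a countable diagram *good* if all its finite subdiagrams belong to $\mathcal D$. Every demand at a point $x$ of a good diagram has a good answer. Indeed, for each finite subdiagram $E$ containing $x$, consider the descriptions whose restriction to $E$ is an answer in $\mathcal D$. They form a nonempty closed subset of a product of finite sets, and these subsets decrease as $E$ grows. Compactness gives a description common to all of them.

Countable increasing unions of good diagrams are good. Hence every good diagram extends to a good one that is *saturated*, meaning that it contains witnesses for all demands of the first three forms. Take these saturated diagrams as models, reading the valuation from the types. Give $a$ every action $f$ such that $[a]\chi\in\ell(y)$ implies that $f(y)$ is defined and has $\chi$ in its type.

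By induction on $\theta\in\Sigma$, we have $x\Vdash\theta$ iff $\theta\in\ell(x)$. For the BL connectives, use Definition 5 and saturation. If $[a]\psi\in\ell(x)$, use the choice of actions. If $[a]\psi\notin\ell(x)$, saturate a good answer and use the partial identity map into it. This system refutes the entailment. ∎

**Theorem 8.** Entailment in ABL is decidable.

*Proof.* Let $\mathcal D_0$ contain all finite diagrams. Let $\mathcal D_{i+1}$ contain those members of $\mathcal D_i$ all of whose demands have answers in $\mathcal D_i$. By induction, $\mathcal D_i$ is closed under subdiagrams and includes every closed class. If $\mathcal D_{i+1}=\mathcal D_i$, it is therefore the largest closed class, and Lemma 7 decides the entailment from its members with at most two points.

Each $\mathcal D_i$ is definable in monadic second-order logic on finite labelled trees. The description of an answer is a tuple of sets, so we can quantify over it and translate the definition of $\mathcal D_i$ along it to define $\mathcal D_{i+1}$. This construction is primitive recursive in the input and $i$.

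By the translation into tree automata [21], satisfiability of such sentences is decidable in primitive recursive time, and satisfiable sentences have models of primitive recursively bounded size. We can thus test whether $\mathcal D_{i+1}=\mathcal D_i$. If not, there is $D_i\in\mathcal D_i\setminus\mathcal D_{i+1}$ with
$$|D_i|\le g(n+i),\tag{1}$$
for a fixed monotone primitive recursive $g$.

Mark the roots, so that diagrams become forests over $2^{n+1}$ letters and subdiagram becomes $\sqsubseteq$. If $i<j$ and $D_i\sqsubseteq D_j$, then $D_i\in\mathcal D_j\subseteq\mathcal D_{i+1}$, a contradiction. So the sequence $(D_i)$ is bad, and the iteration stops. ∎

## 4 Intuitionistic Bifurcation Logic

Following Simpson's treatment of modalities [20], we read the truth conditions of BL in Kripke's semantics for intuitionistic predicate logic, with separation as a primitive relation.

**Definition 9 (IBL).** The connectives of IBL are the *local* ones, $\bot,\wedge,\vee,\Diamond,*$, and the *non-local* ones, $\to,\Box,\mathbin{-\!*}$. A *Kripke model* consists of a poset of stages, a model $M_k$ for each stage $k$, and total actions $f_{kl}:M_k\to M_l$ for $k\trianglelefteq l$. These preserve true letters and satisfy $f_{kk}=\mathrm{id}$ and $f_{lm}f_{kl}=f_{km}$.

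A formula with a local main connective is forced at $x\in M_k$ if its classical clause holds there, with forcing used for its subformulae. For a non-local connective, that clause must hold at $f_{kl}(x)$ whenever $k\trianglelefteq l$. A formula is *valid* if it is forced everywhere in every Kripke model.

By induction on formulae, the maps $f_{kl}$ preserve forcing. As usual, $\neg\psi$ is $\psi\to\bot$.

**Proposition 10.**

1. $\psi*\chi\to\theta$ is valid in IBL iff $\psi\to(\chi\mathbin{-\!*}\theta)$ is.
2. If $\psi\vee\chi$ is valid in IBL, then so is $\psi$ or $\chi$.
3. A formula is valid in BL iff it is forced throughout every Kripke model that forces all instances of excluded middle.

*Proof.* (1) Both say that, at every stage, $R(z,x,y)$, $x\Vdash\psi$, and $y\Vdash\chi$ imply $z\Vdash\theta$.

(2) Put a new stage below two refuting stages. Its model is a two-point chain with empty valuation, and its upper point is sent to the two refuting worlds.

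(3) A BL model is a one-stage Kripke model forcing excluded middle. Conversely, under excluded middle the maps preserve non-forcing as well as forcing. The Boolean connectives are then classical, and $\Diamond$ agrees with $\neg\Box\neg$. The finite diagrams realized at some stage form a closed class, since a realization can be moved to a later stage containing the witnesses for a given demand. Lemma 7, with $\Gamma=\varnothing$, turns a refutation into a BL countermodel. ∎

**Theorem 11.** Validity in IBL reduces in polynomial time to entailment in ABL, and so is decidable.

*Proof.* Take a fresh letter $\hat\theta$ for each subformula $\theta$ of $\eta$. If $\theta$ is not a letter, let $\theta^\circ$ apply its main connective to the letters of its immediate subformulae. Let $\Gamma$ contain $[a]\top$, every $\hat\theta\to[a]\hat\theta$, and
$$\hat\theta\leftrightarrow\theta^\circ\quad(\theta\text{ local}),\qquad \hat\theta\leftrightarrow(\theta^\circ\wedge[a]\theta^\circ)\quad(\theta\text{ non-local}).$$
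A Kripke model gives a system satisfying $\Gamma$: the actions are the $f_{kl}$, and $\hat\theta$ holds where $\theta$ is forced.

Conversely, given a system satisfying $\Gamma$, take as stages its finite paths of actions, ordered by prefix. Use the model at the end of each path, the composite maps, and $\hat p$ as the value of $p$. By induction, $\theta$ is forced exactly where $\hat\theta$ holds. In the non-local case, a true $\hat\theta$ stays true, so $\theta^\circ$ holds at all later stages. If $\hat\theta$ is false, then $\theta^\circ$ fails now or after one action. Thus $\eta$ is valid iff $\Gamma\vDash\hat\eta$. ∎

## 5 Forests and Ordinals

In this section, labels are natural numbers. Write $F+G$ for disjoint union, $j(F)$ for $F$ with a new root labelled $j$, and $\underline j$ for $j(\varnothing)$.

Let $\varphi_0(\alpha)=\omega^\alpha$, let $\varphi_{j+1}$ enumerate the fixed points of $\varphi_j$, and let $\varphi_\omega(0)=\sup_j\varphi_j(0)$. Let $\bar\varphi_j$ enumerate the values of $\varphi_j$ that are not values of $\varphi_{j+1}$. Interpret $\varnothing$ by $0$, the operation $+$ by natural sum, and $j(\cdot)$ by $\bar\varphi_j$. This is the standard bijection between forests and ordinals below $\varphi_\omega(0)$; see [19]. It sends $\underline j$ to $\varphi_j(0)$. The induced well-order $\prec$ has the following properties:

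- **(O1)** $+$ and $j(\cdot)$ are strictly monotone, and $F\prec j(F)$.
- **(O2)** The forests below $j(F)$ are closed under $+$ and under $i(\cdot)$ for $i<j$.

In particular, $F\sqsubseteq G$ implies $F\preceq G$.

**Definition 12 (Cut).** Let $P_0^m(B)$ be the sum of $m$ copies of $B$. For $j>0$, let $P_j^m(B)$ result from applying $(j-1)(\cdot)$ to $B$ a total of $m$ times.

Let $x\le y$ be nodes of $F$, let $j$ be the label of $x$, and let $t={\uparrow}x$. The *cut* $F[x,y,m]$ is obtained by replacing $t$ with $P_j^m(t-y)$, where $t-y$ is $t$ with the single node $y$ deleted. For $F\ne\varnothing$, let $F[m]$ be the $\prec$-largest of these cuts.

Every cut is $\prec F$, by (O1) and (O2). Also, if $G$ is an induced subforest of $F$ containing $x,y$, then
$$G[x,y,m]\sqsubseteq F[x,y,m']\qquad\text{for }m\le m'.\tag{2}$$

**Lemma 13.** If $G\prec F$ and $|G|<m$, then $G\preceq F[m]$.

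*Proof.* Use induction on $|F|$. After cancelling the components common to $F$ and $G$, the largest remaining component of $F$ exceeds what remains of $G$. It suffices to cut that component, so assume $F=j(F_0)$.

Let $u$ be the largest subtree ${\uparrow}z$ of $G$ with root label at least $j$, or $\varnothing$ if there is none. Then $G\preceq P_j^m(u)$. For $j=0$ this holds because $G$ has fewer than $m$ components. For $j>0$, induction on $d$, using (O1) and (O2), shows that any sum of subtrees of $G$ of height at most $d$ is below $P_j^{d+1}(u)$. So if $u\preceq F-y$ for some $y$, a cut at the root suffices.

If $u$ is empty or has root label greater than $j$, then $u\preceq F_0$, since otherwise (O2) gives $F\prec u\preceq G$. Take $y$ to be the root.

Otherwise $u=j(G_0)$ with $G_0+\underline0\preceq F_0$. If equality holds, then $u=F-y$ for a leaf $y$. If not, the induction hypothesis gives $G_0+\underline0\preceq F_0[m]$. Hence $u\prec j(F_0[m])$, and by (O2)
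$$G\preceq P_j^m(u)\prec j(F_0[m])\preceq F[m].\qquad∎$$

**Definition 14.** A pair $(F,m)$ is *admissible* if $|F|<m$ and $m\ge2$. If also $F\ne\varnothing$, counting nodes shows that $(F[m],m^2)$ is admissible. On admissible pairs define
$$H(\varnothing,m)=m,\qquad H(F,m)=H(F[m],m^2)\quad(F\neq\varnothing).$$
Put $V(n)=H(\underline n,n+2)$ and
$$\mathbf F_{\varphi_\omega(0)}=\bigcup_{p\text{ primitive recursive}}\mathrm{DTIME}\bigl(V(p(n))\bigr).$$

Thus $H$ is a Hardy hierarchy based on squaring, in the style of [3], and $V$ is its diagonal at $\varphi_\omega(0)$. The class is formed in the manner of Schmitz's fast-growing classes [16].

**Lemma 15.** The following hold, with $H$ applied to admissible pairs.

1. If $G\preceq F$ and $m\le m'$, then $H(G,m)\le H(F,m')$, strictly unless the pairs are equal.
2. $H(F+G,m)\ge H(F,H(G,m))$.
3. For each primitive recursive $p$, some forest $E$ with all labels $0$ satisfies $H(E,m)\ge p(m)$ for all admissible $(E,m)$.
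4. For each primitive recursive $p$, there is $c$ with $p(V(n))\le V(n+c)$ for all $n$.
5. For each primitive recursive $p$, there is a primitive recursive $p'$ such that any sequence $F_0\succ\dots\succ F_L$ with labels at most $n$ and $|F_i|\le p(n+i)$ has $L\le V(p'(n))$.

*Proof.* (1) Use induction along $\prec$ on $F$. If $G\prec F$, then $G\preceq F[m']$ by Lemma 13, and $m<m'^2$. If $G=F\ne\varnothing$, use $F[m]\preceq F[m']$. In particular, $H(F,m)\le V(m)$ whenever all labels of $F$ are below $m$.

(2) Use induction on $G$, part (1), and $(F+G)[m]\succeq F+G[m]$.

(3) Let $E_c$ be a root with $c$ leaves above it, all labelled $0$. Then $H(E_0,m)=m^2$ and $E_{c+1}[m]\succeq P_0^m(E_c)$. By (1) and (2), $H(E_{c+1},m)$ is at least the $m$-fold iterate of $H(E_c,\cdot)$ at $m$. These functions therefore majorize the levels of the Ackermann hierarchy.

For the last two parts, assume that $p$ is monotone.

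(4) Take $E$ from (3) and $m=n+|E|+2$. Then
$$p(V(n))\le H(E,H(\underline n,m))\le H(E+\underline n,m)\le V(m).$$

(5) Choose $E$ by (3) so that $H(E,m)>p(m+1)+m$. Put $G_i=1(F_i)$, so that $G_{i+1}+E\prec G_i$ by (O2). Let $m_0=p(n)+n+|E|+2$ and $m_{i+1}=H(E,m_i)$. By induction, $m_i\ge n+i$ and $(G_i+E,m_i)$ is admissible. Moreover,
$$H(G_i+E,m_i)\ge H(G_i,m_{i+1})>H(G_{i+1}+E,m_{i+1}).$$
Hence $L\le H(G_0+E,m_0)\le V(m_0)$. ∎

## 6 The Upper Bound

We convert bad sequences into descending sequences. A *sort* is an expression denoting a quasi-order, built with these constructors:

- $\mathrm{Sum}(\sigma_1,\dots,\sigma_r)$ and $\mathrm{Prod}(\sigma_1,\dots,\sigma_r)$, for $r\ge0$: disjoint union and product;
- $\mathrm{List}(\sigma)$: finite lists, ordered by termwise domination by a subsequence;
- $\mathrm{For}_k(\sigma)$, for $k\geq0$: forests labelled by $k$ letters, whose leaves may instead carry elements of $\sigma$. They are ordered by deleting nodes and lowering $\sigma$-labels.

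Give these constructors the labels $0,1,2,k+3$, respectively, and compare sorts by applying $\prec$ to their syntax trees. By (O1), a sort exceeds its arguments and decreases when an argument does. By (O2), the sorts below $\tau$ are closed under constructors whose label is smaller than that of the root of $\tau$.

A map $e$ is a *reflection* if $e(s)\le e(s')$ implies $s\le s'$. For $t\in\tau$, put $\mathrm{Av}(t)=\{s\in\tau:t\not\le s\}$.

**Lemma 16.** For each $t\in\tau$ there are a sort $\tau/t\prec\tau$ and a reflection $\mathrm{Av}(t)\to\tau/t$. Both are primitive recursive, uniformly in $\tau$ and $t$.

*Proof.* Use recursion on $\tau$. For a sum with $t\in\sigma_i$, replace $\sigma_i$ by $\sigma_i/t$. For a product, take the sum over $i$ of the products in which $\sigma_i$ is replaced by $\sigma_i/t_i$.

For $\mathrm{List}(\sigma)$ and $t=t_1\cdots t_r$, greedy matching factors each member of $\mathrm{Av}(t)$ as $u_1s_1\cdots s_{i-1}u_i$, where $1\le i\le r$, each $s_j\in\sigma$, and all entries of $u_j$ lie in $\mathrm{Av}(t_j)$. Take the sum over $i$ of
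$$\mathrm{Prod}\bigl(\mathrm{List}(\sigma/t_1),\sigma,\dots,\sigma,\mathrm{List}(\sigma/t_i)\bigr).$$

For $\tau=\mathrm{For}_k(\sigma)$, use a further recursion on $t$.

*Case $t=\varnothing$.* Take the empty sum.

*Case $t$ a single leaf carrying $s\in\sigma$.* Take $\mathrm{For}_k(\sigma/s)$.

*Case $t=c(t')$, with $c$ a letter.* In a forest avoiding $t$, the forest strictly above any $c$-node avoids $t'$. Replace the subtree at each minimal $c$-node by a leaf carrying the image of that forest in $\tau/t'$. This is a reflection into $\mathrm{For}_{k-1}(\mathrm{Sum}(\sigma,\tau/t'))$.

*Case $t=t_1+\dots+t_r$, with $r\ge2$ components.* In a forest $F$, let $A_i$ be the antichain of maximal nodes $x$ such that $t_i$ embeds in ${\uparrow}x$.

If every $A_i$ has at least $r$ elements, then $t$ embeds in $F$. To see this, choose a maximal element of their union. It is comparable with at most one member of each other antichain. Discard those members and its own antichain, and continue. We obtain pairwise separated representatives of all the $A_i$.

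It therefore suffices, for each $i$, to reflect the forests with $|A_i|\le b$ into a sort $S_b$, and then to take the sum over $i$ of the sorts $S_r$. Put
$$S_0=\mathrm{List}(\tau/t_i),\qquad S_{b+1}=\mathrm{Prod}\bigl(S_b,\mathrm{List}(\mathrm{Prod}(\lambda,S_b))\bigr),$$
where $\lambda$, the sum of $\sigma$ and $k$ empty products, is the sort of labels. For $b=0$, list the components, all of which avoid $t_i$.

For $b+1$, take the chain $x_1<\dots<x_l$ forming ${\downarrow}x$ for some $x\in A_i$, or the empty chain if $A_i$ is empty. Let $F_j$ consist of the nodes off the chain whose greatest ancestor on it is $x_j$, and let $F_0$ consist of those with no such ancestor. Each $F_j$ satisfies the bound $b$. Record the image of $F_0$ and the list of pairs (label of $x_j$, image of $F_j$). An inequality between records embeds one chain in the other, along with the forests attached to it, so this is a reflection.

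In all four cases, $\tau/t$ is built from $\sigma$ and sorts $\mathrm{For}_k(\sigma/s)$ by constructors of smaller label. Hence $\tau/t\prec\tau$. All the definitions are structural recursions, with no recursive call on a newly constructed sort, and so are primitive recursive. ∎

**Theorem 17.** For each primitive recursive $p$ there is a primitive recursive $p'$ such that every bad sequence of forests over $k$ letters with $|F_i|\le p(k+i)$ has length at most $V(p'(k))$. Consequently, entailment in ABL and validity in IBL belong to $\mathbf F_{\varphi_\omega(0)}$.

*Proof.* The sequence lies in $\tau_0=\mathrm{For}_k(\mathrm{Sum}())$. Its tail lies in $\mathrm{Av}(F_0)$ and so reflects to a bad sequence in $\tau_1=\tau_0/F_0$. Continuing gives $\tau_0\succ\tau_1\succ\cdots$, with one descent for each term and with labels at most $k+3$. Since $\tau_i$ is computed primitive recursively from $k,F_0,\dots,F_{i-1}$, its size has a primitive recursive bound in $k+i$. Apply Lemma 15(5).

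By (1), this bounds the number of rounds in Theorem 8. The running time is primitive recursive in that number and $n$, so Lemma 15(4) and Theorem 11 finish the proof. ∎

## 7 The Lower Bound

A *forest machine* has finitely many states, a finite alphabet $A$, and configurations $(q,F)$, starting from $(q_0,\varnothing)$. Each of its finitely many instructions leads from one state to another and performs one of the following operations. Each map $h$ is a partial map into $A$, and nodes at which it is undefined are deleted.

- $\mathrm{relabel}(h)$: change each label $d$ to $h(d)$.
- $\mathrm{pick}(c,h)$: choose a node $x$ labelled $c$. Change the label $d$ of each node $y$ to $h(d,\bowtie)$, where ${\bowtie}\in\{=,<,>,\parallel\}$ and $y\bowtie x$.
- $\mathrm{insert}(\pi,h)$, where $\pi:A\to\{<,>,\parallel\}$: add a node labelled $\star\notin A$, to which each node labelled $d$ stands in the relation $\pi(d)$. Then relabel by $h$.

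The machine is *proper* if every insertion available in a reachable configuration produces a forest.

**Lemma 18.** From a proper machine and a state $q_f$, one can compute in polynomial time an entailment, with one agent and without $\mathbin{-\!*}$, that holds iff $q_f$ is reachable.

*Proof.* First, we may assume that a reachable $q_f$ is reached by a run in which each picked node differs in label from its parent and children. To arrange this, add two bits to each label, and allow the machine at any time to pick a node and set its second bit. The original instructions work for any values of the bits and copy the second to the first. An inserted node receives arbitrary bits. Before each original step, the second bits can be set to the parities of the depths after that step. Reachability and properness are unaffected.

Use letters $e,s,u$, letters $p_c$ for $c\in A\cup\{\star\}$, and a letter for each state and instruction. Put in $\Gamma$
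$$\neg q_f,\qquad e\to[a]e,\qquad \neg(p_c\wedge p_d),\qquad \Diamond v\to\Box v,\qquad q\wedge p_c\to[a]p_c,$$
for distinct $c,d$, states or instructions $v$, and states $q$. The fourth formula makes $v$ constant on each model. For each instruction $r$ from $q$ to $q'$, add $r\wedge e\to\langle a\rangle q'$ and the formulae below, omitting those with an undefined value of $h$.

For relabelling and insertion, add
$$q\wedge e\to\langle a\rangle r,\qquad r\wedge p_d\to[a]p_{h(d)}.$$
For insertion, let $\beta_{\bowtie}=\bigvee_{\pi(d)={\bowtie}}p_d$, and also add $r\wedge e\to\Diamond p_\star$ and
$$r\to\Bigl(\neg\bigl(p_\star*(\beta_<\vee\beta_>)\bigr)\wedge\bigl(p_\star\to\Box\neg(\beta_<\vee\beta_\parallel)\bigr)\wedge\bigl((\beta_>\vee\beta_\parallel)\to\Box\neg p_\star\bigr)\Bigr).$$
For $\mathrm{pick}(c,h)$, add
$$q\wedge p_c\to\langle a\rangle(r\wedge s),\qquad r\wedge p_d\wedge\xi_{\bowtie}\to[a]p_{h(d,\bowtie)},$$
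$$r\to\Bigl(\bigl(s\to(p_c\wedge\Box u)\bigr)\wedge\neg(s*u)\wedge\bigl((u\wedge\neg s)\to\Box\neg s\bigr)\Bigr),$$
where $\xi_=$ is $s$, $\xi_>$ is $u\wedge\neg s$, $\xi_<$ is $\neg s\wedge\Diamond s$, and $\xi_\parallel$ is $\neg u\wedge\neg\Diamond s$. We claim that $\Gamma\vDash\neg(e\wedge q_0)$ iff $q_f$ is reachable.

Suppose that $q_f$ is unreachable. For each reachable $(q,F)$, take $F$ with a new root satisfying $e$. Let $q$ hold everywhere, and let the $p_c$ describe the labels. For each possible step by an instruction $r$, take an intermediate copy with $r$ in place of $q$. Add the new node if $r$ inserts. If $r$ picks $x$, let $s$ hold at $x$ and $u$ on ${\uparrow}x$. All other letters are false. The actions are the inclusions into these intermediate models and the partial identities from them to the resulting configurations. This system satisfies $\Gamma$ and has a world satisfying $e\wedge q_0$.

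Conversely, take any system satisfying $\Gamma$ with such a world. Say that a model *represents* $(q,F)$ if it satisfies $q$, has an $e$-world, and receives a map from $F$ preserving $\le$, $\parallel$, and labels. The initial configuration is represented. We show that representation is preserved along a run of the kind arranged above, which contradicts $\neg q_f$.

All actions are defined at the $e$-world and at the images of nodes, and preserve their labels. So one action leads to a model satisfying the next instruction $r$, with the picked node, if any, satisfying $s$. We name images by the nodes they represent.

For an insertion, that model has a $p_\star$-world. The displayed constraints put it in the prescribed position relative to each node.

For a pick of $x$, we check that $y\bowtie x$ implies $y\Vdash\xi_{\bowtie}$. The parent and children of $x$ fail $p_c$, and hence fail $s$.

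- If $y>x$, then $y$ lies at or above a child of $x$. That child satisfies $u\wedge\neg s$, hence $\Box\neg s$. So $y\Vdash u\wedge\neg s$.
- If $y<x$, then $y\Vdash\Diamond s$. Were $s$ true at $y$, the parent of $x$ would satisfy $u\wedge\neg s$, hence $\Box\neg s$, which is impossible.
- If $y\parallel x$, every world in ${\uparrow}y$ is separated from $x$. Since the root satisfies $\neg(s*u)$, none satisfies $u$, and so none satisfies $s$.

In each case, $r\wedge e\to\langle a\rangle q'$ supplies a second action. It is defined at all surviving nodes and gives them their new labels. ∎

We now program a proper machine. A label consists of a *value* in $\{0,\dots,n\}$ and a fixed number of flags, which name sets of nodes. The order $\prec$ refers to values only. The machine can choose and read a node of a named set, name the sets above and below it, form Boolean combinations, and delete a named set. A run blocks if a required node is absent. A *counter* is a named set of isolated nodes, called tokens.

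The loop *for each $x\in X$* flags $X$ as pending. It repeatedly chooses a pending node, removes its flag, and executes the body. It may exit at any time by deleting all pending nodes. Thus **every surviving node has been processed, and some execution exits without deleting anything**. Nested loops use different flags.

A *stem* is a set $S$ that is empty or of the form ${\downarrow}z$. A *block over $S$* is a set $X$ disjoint from $S$ whose nodes lie above all of $S$ and are separated from all nodes outside $S\cup X$. Forests are stored as blocks over $\varnothing$. To *wrap* $X$ is to insert a node above $S$, below $X$, and separated from everything else. This produces a forest, even for empty $X$. All our insertions are wraps, so the machine is proper.

**Lemma 19.** There are programs Forward and Backward, of size polynomial in $n$, that transform an admissible pair $(F,m)$, stored as a forest and a counter, into an admissible pair. No completed execution increases $H$. For admissible $(F,m)$ with $F\ne\varnothing$, Forward can take $(F,m)$ to $(F[m],m^2)$, and Backward can take $(F[m],m^2)$ to $(F,m)$.

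*Proof.* We first construct six subroutines.

*Select.* To select a block over $S$, start with $B=\varnothing$. Repeatedly choose $z\notin B$ strictly above $S$, delete the nodes strictly between $S$ and $z$, and add ${\uparrow}z$ to $B$. The result is a block, and any block can be selected without deletions. The choices can be confined to a given block.

Choosing a stem, selecting a block over it, and wrapping therefore adds one node to a subforest of a given block. Every one-node extension is possible. By repeating this, we can *guess* an arbitrary new block.

*Copy.* Given a block $X$, start with $Y=Z=\varnothing$ and repeat the following. Choose $x\in X$ and delete the $X$-nodes strictly above it. Over ${\downarrow}x$, wrap $Y\cap{\uparrow}x$ with a copy of $x$ placed in $Y$, and wrap $Z\cap{\uparrow}x$ with a copy placed in $Z$. Delete $x$. Exit by deleting $X$.

The following invariant is preserved: $Y$ and $Z$ are separated, no $X$-node lies above a node of either, and $X\cup Y$ and $X\cup Z$ are isomorphic over $X$ and embed in the input. The first two conditions ensure that the wrapped sets are blocks. The last is preserved because each new node takes the place of $x$. So the output is two copies of a subforest of the input, as blocks over the same stem. Processing descendants before ancestors loses nothing.

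*Meet.* Given disjoint blocks $Y,Z$ over one stem, start with $X=\varnothing$ and repeat the following. Choose $y\in Y$ and $z\in Z$ of equal value. Delete the nodes strictly below exactly one of them. Now ${\uparrow}y\cup{\uparrow}z$ is a block over their common ancestors. Wrap it with a copy of $y$ placed in $X$, and delete $y,z$. Exit by deleting $Y$ and $Z$.

Again $Y$ and $Z$ stay separated, and no $X$-node lies above a node of either. Also $X\cup Y$ embeds in the first input and $X\cup Z$ in the second. So the output is a common subforest, carrying the flags of the first input. For isomorphic inputs, matching ancestors before descendants loses nothing. We may require specified flags to agree as well as values.

*Cut.* Given a forest $X$ and a counter $m$, choose $x\le y$. Let $j$ be the value of $x$. Name the block $B={\uparrow}x$ and its stem, and delete $y$. If $j>0$, then for each token wrap $B$ with value $j-1$, adding the new node to $B$. If $j=0$, then for each token Copy $B$, keeping one copy as $B$ and leaving the other in $X$; finally delete $B$. The output is $\sqsubseteq X[x,y,m]$. Equality is possible with the counter intact.

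*Lower.* Perform any number of Cuts, with a freely chosen number of repetitions in place of the counter. Every output is $\preceq X$. By Lemma 13 and induction along $\prec$, every forest $\preceq X$ is a possible output.

*Uncut.* Given a forest $X$, initially $X_0$, and a counter, choose a value $j$ and a stem $S$ in $X$.

- If $j>0$, select a block $B$ over $S$. For each token, choose a node of $B$ with value $j-1$ and delete all nodes of $B$ not strictly above it.
- If $j=0$, guess a new block $B$ over $S$. For each token, select a block $B'$ over $S$ in $X\setminus B$, and replace $B,B'$ by their Meet, named $B$.

After $i$ iterations, replacing $B$ by $P_j^i(B)$ in the current $X$ gives a subforest of $X_0$. This follows by induction on $i$ in both cases. Now add a node $y$ to $B$, choose $x\le y$ in $B$ with value $j$, and delete $B\setminus{\uparrow}x$. The output $(X,x,y)$ satisfies
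$$X[x,y,c]\sqsubseteq X_0,\tag{3}$$
where $c$ is the final counter value. If $X_0=G[x,y,m]$ and the counter is $m$, then $(G,x,y)$ is a possible output with the counter intact.

Both main programs end with a *size check*. For each node of the output forest, flag a fresh token. Then require an unflagged token and at least two tokens in all, and clear the flags. The check leaves an admissible pair, and can leave any admissible pair unchanged.

*Forward* runs Cut. It then replaces the counter by a new one, creating a token in the body of two nested loops over the old one, and runs the size check. Its output $(G,c)$ satisfies $G\preceq F[m]$ and $c\le m^2$, and equality is possible in both. Apply Lemma 15(1).

*Backward* runs as follows on $(F,m)$.

1. Guess a new counter. In the body of two nested loops over it, remove one old token. Then discard the old counter. The surviving value $c$ has $c^2\le m$.
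2. Guess a forest $G$.
3. For each $x\in G$, and for each $y\ge x$ in $G$, do the following. Copy $F$, keeping one copy as $F$. Apply Lower and then Uncut to the other, obtaining $(X,x',y')$. Replace $G$ and $X$ by their Meet, named $G$, requiring the marks $x,y$ to agree with $x',y'$. Require that both marks survive.
4. Delete $F$ and run the size check on $G$.

We identify nodes of $G$ with the copies made by Meet. Throughout steps 3 and 4, the forests $F,G$ and the counter only shrink. Let $(G,c)$ be the output. Every pair $x\le y$ in this $G$ was processed in step 3. By (2), (3), and the property of Lower, $G[x,y,c]\preceq F$ for the initial $F$. Hence, if $G\ne\varnothing$,
$$H(G,c)=H(G[c],c^2)\le H(F,m).$$
If $G=\varnothing$, then $H(G,c)=c\le m\le H(F,m)$.

Finally, suppose that the input is $(G[c],c^2)$ with $(G,c)$ admissible, and guess $c$ and $G$. For each $x\le y$, Lower can produce $G[x,y,c]$, because $G[c]$ is the largest cut. Uncut can then produce $(G,x,y)$. So the whole execution can proceed without loss. ∎

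**Theorem 20.** Entailment from finitely many global assumptions in ABL is $\mathbf F_{\varphi_\omega(0)}$-complete under primitive recursive many-one reductions. Hardness holds with one agent and without $\mathbin{-\!*}$.

*Proof.* Membership is Theorem 17. For hardness, consider this problem: given a three-counter machine $C$ and a number $n$ in unary, does $C$ accept, from zero counters, with their sum never exceeding $V(n)$? It is hard for the class, because counter machines simulate Turing machines with elementary overhead, which Lemma 15(4) absorbs.

Construct a forest machine that does the following.

1. Create $(\underline n,n+2)$, run Forward any number of times, and delete the forest. Call the remaining $m$ tokens the pool.
2. Simulate $C$. An increment takes a token from the pool, and a decrement returns one. Taking the zero branch of a test deletes all tokens of the tested counter.
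3. On acceptance, return all tokens to the pool and require that their number $m'$ is at least $2$. From $(\varnothing,m')$, run Backward any number of times, obtaining $(G,c)$.
4. Enter $q_f$ if $G$ has a node of value $n$ and $c\ge n+2$.

If $C$ accepts within the bound, Lemma 19 lets the machine reach $m=V(n)$, simulate $C$ exactly, and retrace its steps to $(\underline n,n+2)$. Conversely, if $q_f$ is reached, Lemmas 15(1) and 19 give
$$V(n)\le H(G,c)\le m'\le m\le V(n).$$
So no token was deleted in step 2. Every zero test was therefore correct, and $C$ accepts within the bound. Lemma 18 completes the reduction. ∎

**Corollary 21.** No decision procedure for entailment in ABL is provably total in PA.

*Proof.* Every provably total function of PA is eventually dominated by an ordinary Hardy function $h_\alpha$ with $\alpha<\varepsilon_0$ [5]. Such an $\alpha$ is a forest with all labels $0$, and its predecessor, or the $m$-th term of its standard fundamental sequence, is a cut with parameter $m$. Induction on $\alpha$ and Lemma 15(1) give $h_\alpha(m)\le H(\alpha,m)\le V(m)$ for admissible $(\alpha,m)$. Thus $V$ eventually dominates every provably total function.

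Suppose that entailment had a provably total decision procedure. By the reduction above, so would the question whether a deterministic three-counter machine $C$ accepts its own code with counter sum at most $V(|C|)$. Let $C_0$ accept exactly the negative instances, with counter sum bounded by a provably total function of the input length. Pad $C_0$ with unreachable instructions until this bound, on its own code, is at most $V(|C_0|)$. Then $C_0$ accepts its own code iff it does not. ∎

## References

1. A. R. Balasubramanian and F. Schmidt. The complexity of nested reset counter systems. arXiv:2605.14850, 2026.
2. J. Brotherston and M. Kanovich. Undecidability of propositional separation logic and its neighbours. *J. ACM* 61, 2014.
3. W. Buchholz, A. Cichon, and A. Weiermann. A uniform approach to fundamental sequences and hierarchies. *Math. Logic Quarterly* 40, 1994.
4. N. Decker and D. Thoma. On Freeze LTL with ordered attributes. *FoSSaCS*, 2016.
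5. M. Fairtlough and S. Wainer. Hierarchies of provably recursive functions. In *Handbook of Proof Theory*, Elsevier, 1998.
6. A. Finkel and Ph. Schnoebelen. Well-structured transition systems everywhere! *Theoret. Comput. Sci.* 256, 2001.
7. D. Gabelaia, A. Kurucz, F. Wolter, and M. Zakharyaschev. Non-primitive recursive decidability of products of modal logics with expanding domains. *Ann. Pure Appl. Logic* 142, 2006.
8. N. Galatos, P. Jipsen, S. B. Knudstorp, and R. Ramanayake. The logic of bunched implications is undecidable. arXiv:2603.01595, 2026.
9. D. Galmiche, T. Lang, D. Méry, and D. Pym. Bifurcation Logic: separation through ordering. arXiv:2511.21263, 2025.
10. M. Girlando, R. Kuznets, S. Marin, and L. Straßburger. A decision procedure for intuitionistic modal logic IS4 (and IK4). arXiv:2609.24922, 2026.
11. C. Haase, S. Schmitz, and Ph. Schnoebelen. The power of priority channel systems. *Log. Methods Comput. Sci.* 10, 2014.
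12. S. Ishtiaq and P. O'Hearn. BI as an assertion language for mutable data structures. *POPL*, 2001.
13. J. B. Kruskal. Well-quasi-ordering, the tree theorem, and Vazsonyi's conjecture. *Trans. Amer. Math. Soc.* 95, 1960.
14. M. Piazza. A Kruskal decision procedure for intuitionistic modal logic IK4. arXiv:2608.10283, 2026.
15. M. Rathjen and A. Weiermann. Proof-theoretic investigations on Kruskal's theorem. *Ann. Pure Appl. Logic* 60, 1993.
16. S. Schmitz. Complexity hierarchies beyond Elementary. *ACM Trans. Comput. Theory* 8, 2016.
17. S. Schmitz and Ph. Schnoebelen. Multiply-recursive upper bounds with Higman's lemma. *ICALP*, 2011.
18. Ph. Schnoebelen. Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. *MFCS*, 2010.
19. K. Schütte. *Proof Theory*. Springer, 1977.
20. A. Simpson. *The Proof Theory and Semantics of Intuitionistic Modal Logic*. PhD thesis, University of Edinburgh, 1994.
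21. J. W. Thatcher and J. B. Wright. Generalized finite automata theory with an application to a decision problem of second-order logic. *Math. Systems Theory* 2, 1968.
22. A. Urquhart. The complexity of decision procedures in relevance logic II. *J. Symbolic Logic* 64, 1999.
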